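# A Sharp Threshold for Teaching with a Prior Inferred from Quizzes

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine teaching algorithms choose examples using a model of the learner's prior knowledge. Devidze et al. (2020) showed that teaching tolerates noise in this model if the probability of every hypothesis is known up to a constant factor. We determine how far this requirement can be relaxed when the model only has to reproduce students' answers to quizzes of $t$ questions. Suppose that $k$ well-chosen examples achieve error $\epsilon$, that the target has prior probability $q$, and that $L=\ln(1/(\epsilon q))$ satisfies $\ln k\ll L\ll k$. We prove a sharp threshold at $t=\tau_*\sqrt{kL}$, with an explicit constant $\tau_*$ for every learning rate. Above it, the standard teacher retains its guarantees. Below it, that teacher can leave the learner with error tending to one. For small $\epsilon$, we also find the number of examples that the best possible teacher needs below the threshold, including the leading constant. It has the same order as for random teaching.

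## 1 Introduction

In machine teaching, a teacher selects a few labeled examples that steer a learner to a target hypothesis (Goldman and Kearns, 1995). Which examples are useful depends on the learner's misconceptions. These are usually modeled by a prior distribution over hypotheses (Singla et al., 2014), which has to be estimated from earlier students.

Devidze et al. (2020) studied the effect of such estimation errors and found the prior to be a forgiving parameter. Their Theorem 1 shows that a constant multiplicative error in each prior probability changes the guaranteed accuracy by only a constant factor. Student records, however, do not show which hypothesis a student holds. They show the student's answers to a limited number of questions. Two priors can fit all such records perfectly and still assign very different probabilities to individual hypotheses.

### 1.1 Approach and contributions

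We study the following question: *How long must the quizzes be for a prior that fits them to support effective teaching?*

We keep the learner, the optimization problem and the success measures of Devidze et al. The teacher is given the exact distribution of answers to every quiz of length $t$, so our lower bounds hold however many past students are available. Our results are as follows.

- Above an explicit threshold on $t$, the teacher succeeds on both measures, with a vanishing loss in accuracy (Section 3).
- Any fixed fraction below the threshold, the same teacher can leave the learner with error $1-o(1)$ (Section 4.1).
- Below the threshold, we find the asymptotically exact teaching cost of the best teacher. The lower bound holds for linear classifiers, and for randomized teachers who may repeat examples and are told when to stop (Section 4.2).

### 1.2 Related work on robust teaching and polynomial approximation

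Dasgupta et al. (2019) and Cicalese et al. (2020) teach black-box learners by observing their predictions during teaching. Telle et al. (2026) consider learners who make errors when checking consistency. In our setting the learning rule is known, and information about the prior is collected before teaching starts.

For a learner who discards inconsistent hypotheses outright, our question is related to approximate inclusion–exclusion (Linial and Nisan, 1990). Degree $\Theta(\sqrt{kL})$ is necessary and sufficient to approximate a conjunction of $k$ bits with error $e^{-L}$ (Kahn et al., 1996; Buhrman et al., 1999). Bogdanov et al. (2019) give a dual witness with the exponent $t^2/(2k)$ that appears here for this learner. We do not claim new polynomial estimates in this special case. A recent preprint (arXiv:2612.23797) treats adaptive inclusion–exclusion and model pool selection.

For other learning rates, the relevant function is an exponential. Aggarwal and Alman (2022) determine the degree needed to approximate it with *additive* error on an *interval*. Teaching is governed by a mixed *relative and additive* error on the *integers*. We solve this problem and obtain a strictly smaller constant.

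Our method uses the idea that zeros of discrete extremal polynomials follow a constrained equilibrium measure (Rakhmanov, 1996; Dragnev and Saff, 1997). Cafasso et al. (2026) use elliptic functions for a related equilibrium problem arising from random partitions. Building dual witnesses from interpolation weights is standard (e.g., Špalek, 2008).

## 2 Problem Formulation

### 2.1 Teaching task and learner model

Let $\mathcal Z$ be a pool of $n$ examples with binary labels. Let $\mathcal H$ be a finite hypothesis class containing a target $h^*$ that labels all of them correctly. Write $m_h(S)$ for the number of examples in $S$ that $h$ mislabels, and $\mathrm{err}(h)=m_h(\mathcal Z)/n$.

The learner has a prior $Q_0$ and a learning rate $\eta\in(0,1]$. Put
$$q=Q_0(h^*),\qquad \beta=1-\eta,\qquad \lambda=\ln(1/\beta)\in(0,\infty],$$
with the conventions $0^0=1$ and $\infty\cdot0=0$. After seeing $S$, the learner's scores and error are
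$$Q(h|S)=Q_0(h)\beta^{m_h(S)},\qquad \mathrm{Err}(S)=\frac{\sum_hQ(h|S)\,\mathrm{err}(h)}{\sum_hQ(h|S)}.$$

### 2.2 Teaching with perfect knowledge

Let $R(S)=\sum_hQ(h|S)\,\mathrm{err}(h)$ and $L=\ln(1/(\epsilon q))$. After rearranging, the optimization problem of Devidze et al. is
$$\min_{S\subseteq\mathcal Z}|S|\quad\text{s.t.}\quad R(S)\le\epsilon q=e^{-L}.$$
We denote a solution by $\mathrm{Opt}_\epsilon$. Since $\mathrm{Err}(S)\le R(S)/q$, its error is at most $\epsilon$.

### 2.3 Teaching with knowledge from quizzes

**Definition 1 ($t$-calibrated).** A prior $\widetilde Q_0$ is $t$-calibrated for $Q_0$ if $\widetilde Q_0(h^*)=q$ and, on every set of at most $t$ instances, the predictions of $h\sim\widetilde Q_0$ and of $h\sim Q_0$ have the same joint distribution.

The *plug-in teacher* solves the problem above with $\widetilde Q_0$ in place of $Q_0$. We denote its version of $R$ by $\widetilde R$ and its solution by $\widetilde{\mathrm{Opt}}_\epsilon$. Following Devidze et al., a teacher is *M.1-successful* if the true error is $O(\epsilon)$. It is *M.2-successful* if it uses at most $|\mathrm{Opt}_{\hat\epsilon}|$ examples for some $\hat\epsilon=\Theta(\epsilon)$.

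Throughout, $\eta$ is fixed and $k\to\infty$. The parameters $\epsilon,q\in(0,1)$ and $t$ depend on $k$ and satisfy
$$\ln k=o(L),\qquad L=o(k),\qquad t/\sqrt{kL}\to\tau\in(0,\infty).\tag{1}$$

## 3 Imperfect Knowledge from Long Quizzes

Define $\tau_*=\sqrt2$ for $\eta=1$, and otherwise
$$\tau_*=\Bigg(\frac12+2\lambda\sum_{m=1,3,5,\dots}\frac{\beta^m}{(1-\beta^m)^2}\Bigg)^{-1/2}.\tag{2}$$

**Theorem 1.** *Assume (1) with $\tau>\tau_*$. There is $a=a(\eta,\tau)>0$ such that the following holds for all large $k$. Put $\hat\epsilon=(1-e^{-aL})\epsilon$. In every problem setting with $|\mathrm{Opt}_{\hat\epsilon}|\le k$, and for every $t$-calibrated $\widetilde Q_0$:*

1. *The learner's error satisfies $\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)\le(1+e^{-aL})\epsilon$.*
2. *The teaching set satisfies $|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_{\hat\epsilon}|$.*

All proofs appear in the Appendix. The required quiz length is $o(k)$, and it does not otherwise depend on the size of the pool or of the hypothesis class.

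The proof compares $R$ and $\widetilde R$ on all sets of size at most $k$, so it can be combined with multiplicative noise. Thus the bounds in Theorem 1 of Devidze et al. persist, up to a factor $1+o(1)$ in the accuracies, when the teacher's estimate is multiplicatively close to *any* $t$-calibrated prior.

## 4 Imperfect Knowledge from Short Quizzes

### 4.1 Failure of the plug-in teacher

The constant in Theorem 1 cannot be reduced.

**Theorem 2.** *Assume (1) with $\tau<\tau_*$, and let $\ln(1/\epsilon)=o(L)$. For all large $k$, there are a problem setting and a $t$-calibrated $\widetilde Q_0$ such that:*

1. *The informed teacher has $|\mathrm{Opt}_{\hat\epsilon}|\le k$ for $\hat\epsilon=(1-k^{-2})\epsilon$.*
2. *The plug-in solution is unique, and $\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)=1-o(1)$.*

Since $e^{-aL}\le k^{-2}$ for large $k$, this setting meets every assumption of Theorem 1 except the one on quiz length.

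### 4.2 The optimal cost for arbitrary teachers

A more cautious teacher could hedge against all priors that fit the data. We now determine what this can achieve.

**Definition 2 (quiz teacher).** A quiz teacher knows $\mathcal Z,\mathcal H,h^*,\eta,\epsilon,q,k$ and the answer distribution of every quiz of length at most $t$. It outputs a possibly random sequence of examples, with repetitions allowed. Its *cost* is the length of the shortest prefix $S$ with $\mathrm{Err}(S)\le\epsilon$, or $\infty$ if there is none.

This definition stops the teacher according to the learner's true progress, a remedy that Devidze et al. suggest for noise in the learning rate.

For $\eta<1$ and $0<u\le1$, let
$$p(w)=\sum_{m\in\mathbb Z}\frac1{4\sinh^2(w/2+m\lambda)},\qquad \kappa(u)=\frac12+\lambda\,p(\lambda u).$$
For $\eta=1$, let $\kappa\equiv1/2$. In both cases $\tau_*=\kappa(1)^{-1/2}$. Define
$$\Psi(\tau)=\int_0^1\big(1-\tau^2\kappa(u)\big)_+\,du.\tag{3}$$
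The function $\kappa$ is nonincreasing (Appendix A). Hence $\Psi$ decreases continuously from $\Psi(0)=1$ and first vanishes at $\tau_*$. For $\eta=1$ it equals $(1-\tau^2/2)_+$.

**Theorem 3.** *Assume (1) with $\tau<\tau_*$, and let $\ln(1/\epsilon)=o(L)$ and $\epsilon k=o(L)$. Fix $\delta\in(0,1)$ and put*
$$M_*=\Psi(\tau)\,\frac{L}{\eta\epsilon}.$$

1. *Let $\hat\epsilon\le\epsilon$ satisfy $\ln(1/\hat\epsilon)=o(L)$. There are a pool with $n\ge k^2/\epsilon$, a class of linear classifiers in $\mathbb R^k$, and a family of priors, each with $|\mathrm{Opt}_{\hat\epsilon}|\le k$, with the following property. Every quiz teacher has, for some prior in the family, cost greater than $(1-\delta)M_*$ with probability $1-o(1)$.*
2. *There is a quiz teacher who never repeats an example and has cost at most $(1+\delta)M_*$ with probability $1-o(1)$, in every setting with $n\ge k^2/\epsilon$ and $|\mathrm{Opt}_\epsilon|\le k$.*

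About $L/(\eta\epsilon)$ random examples suffice without any knowledge of the prior. In the worst case, short quizzes therefore save only the constant factor $\Psi(\tau)$. The assumption $\epsilon k=o(L)$ says that informed teaching is much cheaper than this. Since $\hat\epsilon$ may be $o(\epsilon)$, no quiz teacher can guarantee both M.1 and M.2.

For example, take $L=\sqrt k$ and $\epsilon=k^{-100}$. As $t$ drops past $\tau_*k^{3/4}$, the number of examples needed jumps from at most $k$ to order $k^{100.5}$.

## 5 Numerical Evaluation

The table evaluates (2). For comparison, Theorem 1.2 of Aggarwal and Alman (2022) shows that, under (1), approximating $\beta^x$ on $[0,k]$ with additive error $e^{-L}$ takes degree $(\sqrt\lambda+o(1))\sqrt{kL}$.

| Learning rate $\eta$ | 0.1 | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| Threshold constant $\tau_*$ | 0.21 | 0.53 | 0.97 | 1.30 | 1.41 |
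| Additive constant $\sqrt\lambda$ | 0.32 | 0.83 | 1.52 | 2.15 | – |

The ratio of the two constants tends to $2/\pi$ as $\eta\to0$, and to zero as $\eta\to1$.

## 6 Conclusions

Robustness to an inaccurate prior extends to priors fitted to quizzes of length above $\tau_*\sqrt{kL}$, and it fails below that length. In the worst case, randomization, repetition and perfect stopping cannot make up for shorter quizzes.

Our results are asymptotic and cover the regime (1). The positive results assume exact quiz statistics and make no claim about running time. The negative results need a rich hypothesis class. For a class of VC dimension $d$, polynomials of degree $d$ span all functions on its labelings (Smolensky, 1997), so quizzes of length $d$ already determine their distribution.

## Appendix A. An Extremal Polynomial

All three theorems use one polynomial with integer zeros. We first construct the limiting density of its zeros and then discretize it. In this appendix, $c=\tau_*$.

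**Lemma 1.** *There are $0\le A<B<\infty$, with $A=0$ if $\eta=1$, and a function $\sigma:(0,\infty)\to[0,1]$ equal to $1$ on $(A,B)$, with the following properties. The difference $\rho(y)=\sigma(y)-c/(\pi\sqrt y)$ is $O(y^{-3/2})$. The function*
$$\Phi(x)=2c\sqrt{(-x)_+}+\int_0^\infty\rho(y)\ln|x-y|\,dy$$
*is continuous on $\mathbb R$, and:*

1. *$\Phi(x)=1-\lambda x$ on $[0,A]$, $\Phi=0$ on $[B,\infty)$, and $\Phi(x)\ge(1-\lambda x)_+$ for all $x\ge0$.*
2. *If $\eta<1$, then $\Phi(-x)=1+\int_0^xg(y)\,dy$ for $x>0$, where $g(y)\in(0,\lambda)$ is the unique solution of $c^2(p(g)-p(\lambda))=y$.*

*Proof.* Suppose first that $\eta<1$. The function $p$ has periods $2\lambda$ and $2\pi i$. Its only pole modulo these periods is at $0$, with principal part $w^{-2}$. So it differs by a constant from the Weierstrass function of this rectangular lattice.

We use the classical mapping property of that function (Nehari, 1952, Chapter VI). It maps the rectangle $0<\Re w<\lambda$, $0<\Im w<\pi$ conformally onto the lower half-plane. Along the boundary path $0\to\lambda\to\lambda+i\pi\to i\pi\to0$, it decreases strictly from $+\infty$ to $-\infty$. Hence
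$$z(w)=c^2\big(p(\lambda)-p(w)\big)$$
maps the rectangle onto the upper half-plane. Put $A=z(\lambda+i\pi)$ and $B=z(i\pi)$. The inverse map $w(z)$ has the following boundary values.

| Range of $x$ | $\Re w(x)$ | $\Im w(x)$ |
|---|---|---|
| $(-\infty,0)$ | $g(-x)$ | $0$ |
| $(0,A)$ | $\lambda$ | in $(0,\pi)$ |
| $(A,B)$ | decreasing from $\lambda$ to $0$ | $\pi$ |
| $(B,\infty)$ | $0$ | in $(0,\pi)$ |

For $\eta=1$, use $z(w)=-c^2/(2\cosh w-2)$, which maps the half-strip $\Re w>0$, $0<\Im w<\pi$ onto the upper half-plane. The last two rows then hold with $A=0$ and $B=c^2/4$. The inverse is real on $(-\infty,0)$ and has a logarithmic singularity at $0$.

In both cases define $\sigma(y)=\Im w(y)/\pi$. Since $z(w)=-c^2/w^2+O(1)$ as $w\to0$, the function $v(z)=w(z)-c/\sqrt{-z}$ is $O(|z|^{-3/2})$ at infinity. It is $O(|z|^{-1/2})$ at $0$ and extends by reflection to $\mathbb C\setminus[0,\infty)$. Also $\Im v(y+i0)=\pi\rho(y)$. Thus $\rho(y)=O(\min\{y^{-1/2},y^{-3/2}\})$, which makes its logarithmic potential continuous on $\mathbb C$. Cauchy's formula gives
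$$v(z)=\int_0^\infty\frac{\rho(y)}{y-z}\,dy.$$
Multiplying by $z$ and letting $z\to-\infty$ shows that $\int\rho=0$.

On the upper half-plane, the function $2c\sqrt{-z}+\int\rho(y)\log(z-y)\,dy$ has derivative $-w(z)$, and its real part has boundary values $\Phi$. Therefore $\Phi'=-\Re w$ on $\mathbb R\setminus\{0\}$. As $x\to+\infty$,
$$\Phi(x)=\int\rho(y)\ln|1-y/x|\,dy=O(x^{-1/2}).$$
So $\Phi=0$ on $[B,\infty)$. Computing the area under $\Re w$ by horizontal slices gives
$$\Phi(0)=\int_0^\lambda z(u+i\pi)\,du=c^2\Big(\lambda p(\lambda)+\int_0^\lambda\sum_{m\in\mathbb Z}\frac{du}{4\cosh^2(u/2+m\lambda)}\Big).$$
The intervals $[2m\lambda,(2m+1)\lambda]$ and their reflections tile $\mathbb R$. The last integral is therefore half of $\int_{\mathbb R}du/(4\cosh^2(u/2))=1$, and $\Phi(0)=c^2\kappa(1)=1$. For $\eta=1$ the same slicing gives $\Phi(0)=c^2/2=1$.

Both claims now follow from $\Phi'=-\Re w$, which in particular makes $\Phi$ convex on $[0,\infty)$. ∎

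**Lemma 2.** *Let $K\in\mathbb N$ and $\ell$ tend to infinity with $\ln K=o(\ell)$ and $\ell=o(K)$. There is a polynomial $\omega$ of degree $(c+o(1))\sqrt{K\ell}$, positive on $(-\infty,0)$, whose zeros are simple and are integers in $[0,K]$. Uniformly over integers $j$:*

- *(a) $|\omega(j)|\le e^{o(\ell)}(e^\ell\beta^j+1)$ for $0\le j\le K-B\ell$. If $\eta=1$, then also $\omega(0)=0$.*
- *(b) $|\omega'(j)|\ge e^{-o(\ell)}(e^\ell\beta^j+1)$ at every zero $j$.*
- *(c) $\omega(-j)=\exp(\ell\Phi(-j/\ell)+o(\ell))$ for $1\le j\le C\ell$, for any fixed $C$.*

*Proof.* Put $N=K/\ell$, and let $\alpha(y)=c/(\pi\sqrt{y(1-y/N)})$ on $(0,N)$. This arcsine density has mass $c\sqrt N$. Its logarithmic potential at $x\le N$ is given by the standard formula
$$\int\alpha(y)\ln|x-y|\,dy=c\sqrt N\Big(\ln\frac N4+2\operatorname{arsinh}\sqrt{(-x)_+/N}\Big).$$

Define $\sigma_N(y)$ to be $\sigma(y)$ on $(0,\sqrt N)$, $\sigma(N-y)$ on $(N-\sqrt N,N)$, and $\alpha(y)$ in between. For large $N$ we have $0\le\sigma_N\le1$. Extend all densities by zero. On $(0,\sqrt N)$ we have $\alpha(y)-c/(\pi\sqrt y)=O(N^{-3/4})$. Together with the bound on $\rho$, this gives
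$$|\sigma_N(y)-\alpha(y)-\rho(y)-\rho(N-y)|\le E(y)+E(N-y),$$
where $E(y)=O((y+\sqrt N)^{-3/2})$ for $y>0$ and $E(y)=0$ otherwise.

Both $\int E$ and $\int E(y)\,|\ln|x-y||\,dy$ are $O(N^{-1/4}\ln N)$, uniformly for $|x|\le2N$. Hence $\int\sigma_N=c\sqrt N+o(1)$ and, uniformly on $[-C,N]$,
$$\int\sigma_N(y)\ln|x-y|\,dy=c\sqrt N\ln\frac N4+\Phi(x)+\Phi(N-x)+o(1).\tag{4}$$

Next we discretize. The function $F(y)=\int_0^y\sigma_N(u/\ell)\,du$ is nondecreasing and 1-Lipschitz. Let
$$\Lambda=\{i\in\{0,\dots,K-1\}:\lfloor F(i+1)\rfloor>\lfloor F(i)\rfloor\}.$$
The counting function of $\Lambda$ differs from $F$ by at most $1$, so $|\Lambda|=(c+o(1))\sqrt{K\ell}$. Moreover, $\Lambda$ contains every integer in $[A\ell,B\ell-1]$.

For an integer $j\in[-C\ell,K]$, put $f(y)=\ln\max\{1,|j-y|\}$. Its supremum and total variation on $[0,K]$ are $O(\ln K)$. Integration by parts gives
$$\sum_{i\in\Lambda\setminus\{j\}}\ln|j-i|=\sum_{i\in\Lambda}f(i)=\int f\,dF+O(\ln K).$$
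Since $F'\le1$, replacing $f(y)$ by $\ln|j-y|$ changes the integral by at most $2$. By (4), the sum is therefore
$$\Gamma+\ell\Phi(j/\ell)+\ell\Phi((K-j)/\ell)+o(\ell),\tag{5}$$
where $\Gamma$ does not depend on $j$.

Set $\omega(x)=e^{-\Gamma}\prod_{i\in\Lambda}(i-x)$. The third term of (5) is nonnegative, and it vanishes for $j\le K-B\ell$. With Lemma 1, this proves (b) and (c). For (a), an integer $j\ge0$ outside $\Lambda$ has either $j<A\ell$ or $j>B\ell-1$. In these cases $\Phi(j/\ell)$ equals $1-\lambda j/\ell$ or $o(1)$, respectively. If $\eta=1$, then $A=0$ and so $0\in\Lambda$. ∎

## Appendix B. Proof of Theorem 1

Write $W(j)=\beta^j+e^{-L}$. We begin with an approximation lemma.

**Lemma 3.** *Assume (1) with $\tau>\tau_*$. There is $a'=a'(\eta,\tau)>0$ such that, for large $k$, some polynomial $P$ of degree at most $t$ satisfies*
$$|P(j)-\beta^j|\le e^{-a'L}\,W(j),\qquad j=0,\dots,k.$$
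*If $\eta<1$, then also $0\le P(x)\le\beta^x$ for $x<0$.*

*Proof.* Suppose $\eta=1$. Choose $a'>0$ with $\tau_*\sqrt{1+2a'}<\tau$. Apply Lemma 2 with $\ell=(1+2a')L$ and $K=k+\lceil B\ell\rceil$. Then $P(x)=\omega(x-1)/\omega(-1)$ has $P(0)=1$ and $|P(j)|\le e^{-\ell+o(\ell)}$ for $1\le j\le k$, as required.

Suppose $\eta<1$. By continuity of (2), there is a finite $\lambda'>\lambda$ whose threshold constant is still below $\tau$. Take $B,\Phi,\omega$ from Lemmas 1 and 2 *for the parameter $\lambda'$*, with $\ell=L$ and $K=k+\lceil BL\rceil$. Let $P$ be the Lagrange interpolant of $\beta^x$ at the zeros $x_1,\dots,x_m$ of $\omega$.

Fix a real $x=x_0$ that is not a zero, and a real $z<\min\{x,0\}$. Put $r_i=x_i-z>0$. A sum of independent exponential variables with rates $r_0,\dots,r_m$ has, at the point $\lambda$, density
$$\chi=\Big(\prod_{i=0}^mr_i\Big)\sum_{i=0}^m\frac{e^{-\lambda r_i}}{\prod_{j\ne i}(r_j-r_i)}.$$
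The density of the first summand is at most $r_0$, so $0\le\chi\le r_0$. The divided-difference formula for the interpolation error now reads
$$\beta^x-P(x)=\frac{\chi}{r_0}\,\beta^z\,\frac{\omega(x)}{\omega(z)}.\tag{6}$$
For $x<0$, letting $z\uparrow x$ gives $0\le P(x)\le\beta^x$.

In Lemma 1, $g(y)\to\lambda'>\lambda$ as $y\downarrow0$. So there is $u>0$ with $2a':=\Phi(-u)-1-\lambda u>0$. Take $z=-\lceil uL\rceil$ in (6). Parts (a) and (c) of Lemma 2 give, for $0\le j\le k$,
$$|\beta^j-P(j)|\le e^{-2a'L+o(L)}\big(e^{-\lambda'j}+e^{-L}\big)\le e^{-a'L}W(j).\qquad∎$$

For a measure $\mu$ on $\{0,\dots,k\}$, write $\mu[f]=\sum_j\mu(j)f(j)$. Two measures *match to order $t$* if they agree on all polynomials of degree at most $t$.

For $|S|\le k$, define
$$\mu_S(j)=\sum_{h:\,m_h(S)=j}Q_0(h)\,\mathrm{err}(h),\tag{7}$$
and define $\widetilde\mu_S$ from $\widetilde Q_0$ in the same way. These measures have mass at most $1$, and $R(S)=\mu_S[\beta^j]$. The product $\mathrm{err}(h)\,m_h(S)^i$ is a polynomial of degree at most $i+1$ in the mistake indicators of $h$. By calibration, $\mu_S$ and $\widetilde\mu_S$ therefore match to order $t-1$.

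Apply Lemma 3 with $t-1$ in place of $t$, and put $\gamma=e^{-a'L}$. The common value $\mu_S[P]+e^{-L}=\widetilde\mu_S[P]+e^{-L}$ is within a factor $1\pm\gamma$ of both $R(S)+e^{-L}$ and $\widetilde R(S)+e^{-L}$. Hence, for large $k$,
$$\frac1{1+3\gamma}\le\frac{R(S)+e^{-L}}{\widetilde R(S)+e^{-L}}\le1+3\gamma.\tag{8}$$
Take $a=a'/2$, so that $e^{-aL}\ge6\gamma$ for large $k$.

**The size bound.** The set $S=\mathrm{Opt}_{\hat\epsilon}$ has $R(S)\le(1-6\gamma)e^{-L}$. By (8), $\widetilde R(S)\le e^{-L}$. So $S$ is feasible for the plug-in teacher, and $|\widetilde{\mathrm{Opt}}_\epsilon|\le|S|\le k$.

**The error bound.** We may now apply (8) to $\widetilde{\mathrm{Opt}}_\epsilon$. This gives $R(\widetilde{\mathrm{Opt}}_\epsilon)\le(1+6\gamma)\epsilon q$, and the claim follows from $\mathrm{Err}\le R/q$. ∎

## Appendix C. Proof of Theorem 2

The next lemma determines how much mass can be concealed from $t$ moments. It is also the main ingredient of Theorem 3.

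**Lemma 4.** *Assume (1) with $\tau<\tau_*$.*

- *(a) There are probability measures $\mu,\nu$ on $\{0,\dots,k\}$, matching to order $t$, with $\nu[\beta^j]\le e^{-L}$ and $\mu(0)\ge e^{-(1-\Psi(\tau))L-o(L)}$.*
- *(b) If nonnegative measures $\mu,\nu$ on $\{0,\dots,k\}$ of mass at most $1$ match to order $t$, and $\nu[\beta^j]\le e^{-L}$, then $\mu[\beta^j]\le e^{-(1-\Psi(\tau))L+o(L)}$.*

*Proof.* Fix $\tau'\in(0,\tau_*)$ and put $\ell=(\tau'/\tau_*)^2L$. Let $s=\lceil(L-\ell)/\lambda\rceil$ if $\eta<1$, and $s=1$ if $\eta=1$. Take $\omega$ from Lemma 2, with $K=k-s$ for part (a) and $K=k+\lceil B\ell\rceil$ for part (b). Define
$$\Omega(x)=e^{-L}\omega(x-s).$$
This polynomial has degree $(\tau'+o(1))\sqrt{kL}$ and is positive for $x<s$. For $\eta<1$ we have $\beta^s\le e^{\ell-L}\le\beta^{s-1}$. For every $\eta$, Lemma 2 thus gives
$$|\Omega'(j)|\ge e^{-o(L)}W(j)\ \text{ at its zeros},\qquad|\Omega(j)|\le e^{o(L)}W(j)\ \text{ for } s\le j\le s+K-B\ell.\tag{9}$$

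We claim that
$$\ln\frac{\beta^j}{\Omega(j)}\le\Psi(\tau')L+o(L)\quad\text{for }0\le j<s,\text{ with equality at }j=0.\tag{10}$$
For $\eta=1$, only $j=0$ occurs. By Lemma 2(c), the left side is $L-\ell+o(L)=(1-\tau'^2/2)L+o(L)$.

For $\eta<1$, Lemma 1 and Lemma 2(c) show that the left side equals
$$\ell\int_0^{(s-j)/\ell}(\lambda-g(y))\,dy+o(L).$$
The integrand is positive, so the integral is largest at $j=0$. Put $y_0=(L-\ell)/(\lambda\ell)$. Slicing the area in the other direction gives
$$\ell\int_0^{y_0}(\lambda-g(y))\,dy=\ell\int_0^\lambda\Big(y_0-\tau_*^2\big(p(v)-p(\lambda)\big)\Big)_+dv.$$
Substitute $v=\lambda u$, $\ell\tau_*^2=\tau'^2L$ and $\ell=\tau'^2L\,(1/2+\lambda p(\lambda))$. The right side becomes $L\int_0^1(1-\tau'^2\kappa(u))_+\,du$, which proves (10).

*Part (a).* Take $\tau'>\tau$ and let $V(x)=x\,\Omega(x)$. Its zeros are distinct points of $\{0,\dots,k\}$. Put $\psi(j)=1/V'(j)$ at these zeros, and $\psi(j)=0$ elsewhere. By Lagrange interpolation, $\psi$ annihilates all polynomials of degree at most $\deg V-2$, which exceeds $t$ for large $k$.

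We have $\psi(0)=1/\Omega(0)>0$. By (9) and $\ln k=o(L)$,
$$\sum_{j\ge1}|\psi(j)|\,W(j)\le e^{o(L)}.$$
Multiply $\psi$ by a factor $e^{-L-o(L)}$ so that this sum becomes at most $e^{-L}/2$.

The negative part $\psi_-$ is supported on $j\ge1$. It therefore has mass at most $1/2$ and satisfies $\psi_-[\beta^j]\le e^{-L}/2$. The positive part $\psi_+$ has the same mass. Complete $\psi_+$ and $\psi_-$ to probability measures $\mu$ and $\nu$ by adding the same atom at $k$.

Since $\beta^k\le e^{-L}/2$ for large $k$, we get $\nu[\beta^j]\le e^{-L}$. By (10), $\mu(0)\ge e^{-L+\Psi(\tau')L-o(L)}$. Now let $\tau'\downarrow\tau$ sufficiently slowly.

*Part (b).* Take $\tau'<\tau$, so that $\deg\Omega\le t$ for large $k$. Note that $\nu[W]\le2e^{-L}$. We first show that
$$\sum_{j\ge s}\mu(j)W(j)=O(e^{-L}).\tag{11}$$
This is immediate for $\eta=1$. For $\eta<1$, apply Lemma 3 with $\ell$ in place of $L$, which is allowed because $t/\sqrt{k\ell}\to\tau\tau_*/\tau'>\tau_*$. Put $P_1(x)=\beta^s(P(x-s)+e^{-\ell})$. Then $0\le P_1\le2W$ on $\{0,\dots,k\}$, and $P_1\ge\beta W/2$ on $\{s,\dots,k\}$. So (11) follows from $\mu[P_1]=\nu[P_1]\le4e^{-L}$.

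For $0\le j<s$, the expressions computed for (10) are at least $-o(L)$, so $\Omega(j)\le e^{o(L)}\beta^j$. With (9), this gives $|\Omega|\le e^{o(L)}W$ on all of $\{0,\dots,k\}$. Hence, by (11),
$$\sum_{j<s}\mu(j)\Omega(j)=\nu[\Omega]-\sum_{j\ge s}\mu(j)\Omega(j)\le e^{-L+o(L)}.$$
By (10), $\sum_{j<s}\mu(j)\beta^j\le e^{-L+\Psi(\tau')L+o(L)}$. Add (11) and let $\tau'\uparrow\tau$ sufficiently slowly. ∎

Replacing $k$, $L$ or $t$ by asymptotically equal quantities preserves (1). We use Lemma 4 in this form below. We also write $\Psi=\Psi(\tau)>0$ and $r=\max\{1,\lceil2L/\lambda\rceil\}$, so that $r=o(k)$ and $\beta^r\le e^{-2L}$.

**The construction.** The pool consists of a block $\mathcal B$ of $b=k-r$ examples and $k^2$ further examples. Take $\mu,\nu$ on $\{0,\dots,b\}$ from Lemma 4(a), with $L+2\ln k$ in place of $L$. Besides $h^*$, which has mass $q$, there are two kinds of hypotheses.

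- For each example of $\mathcal B$, a *decoy* errs on that example only. Each decoy has mass $\zeta=ne^{-L}/(\beta b+\eta/2)$.
- For each $U\subseteq\mathcal B$, the hypothesis $h_U$ errs exactly on $U$ and on all examples outside $\mathcal B$.

We have $q+b\zeta\le e^{-L+o(L)}$. The remaining mass goes to the hypotheses $h_U$. The size $|U|$ has law $\mu$ under $Q_0$ and law $\nu$ under $\widetilde Q_0$, and $U$ is uniform given its size.

Given $|U|$, the probability that $U$ contains a specified set of $i$ examples is a polynomial of degree $i$ in $|U|$. By moment matching and inclusion–exclusion, $\widetilde Q_0$ is $t$-calibrated.

The decoys contribute
$$e^{-L}\,\frac{\beta b+\eta\,|\mathcal B\setminus S|}{\beta b+\eta/2}$$
to both $R(S)$ and $\widetilde R(S)$. This exceeds $e^{-L}$ unless $S\supseteq\mathcal B$, in which case it is at most $(1-\eta/(2k))e^{-L}$.

**Proof of the first part.** Let $S$ consist of $\mathcal B$ and any $r$ other examples. For large $k$,
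$$R(S)\le\Big(1-\frac\eta{2k}\Big)e^{-L}+e^{-2L}\le(1-k^{-2})e^{-L}.$$

**Proof of the second part.** Every feasible set contains $\mathcal B$, and $\widetilde R(\mathcal B)\le(1-\eta/(2k)+k^{-2})e^{-L}\le e^{-L}$. So $\mathcal B$ is the unique plug-in solution.

After $\mathcal B$ is shown, the true score of $h_\emptyset$ is at least $e^{-(1-\Psi)L-o(L)}$. The target and the decoys have total score at most $e^{-L+o(L)}$. The learner therefore selects some $h_U$ with probability $1-o(1)$, and each $h_U$ has error at least $1-1/k$. ∎

## Appendix D. Proof of Theorem 3

**Proof of the first part.** The assumptions imply $\epsilon\to0$. Put
$$D=\lceil\sqrt{kL}\,\rceil,\qquad G=\Big\lfloor\frac{D}{(1+\delta)\epsilon}\Big\rfloor,\qquad b=k-r-2D-1.$$

*The task.* The pool consists of a block $\mathcal B$ of $b$ examples and $G$ groups of $\lceil k^2/\epsilon\rceil$ examples each. All labels are positive. For $U\subseteq\mathcal B$ and a $D$-element set $T\subseteq\{1,\dots,G\}$, the hypothesis $h_{U,T}$ errs exactly on $U$ and on the groups in $T$. For large $k$,
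$$\mathrm{err}(h_{U,T})\ge\frac D{G+1}\ge(1+\delta/2)\epsilon.\tag{12}$$

These hypotheses are linear in dimension $b+2D+1\le k$. Map the block to the first $b$ unit vectors, and map group $j$ to $(1,j,\dots,j^{2D})$ in the other coordinates. For $h_{U,T}$, use weight $-1$ on $U$ and $+1$ on the rest of the block, followed by the coefficients of $\prod_{j\in T}(x-j)^2-1/2$. For $h^*$, use weight $+1$ on the block, followed by the coefficients of the constant polynomial $1$.

*The priors.* Take $\mu,\nu$ on $\{0,\dots,b\}$ from Lemma 4(a), with $\ln(2/(\hat\epsilon q))=(1+o(1))L$ in place of $L$. For each group $i$, the prior $Q_0^{(i)}$ selects $h^*$ with probability $q$. Otherwise it selects $h_{U,T}$ as follows:

1. Draw $T$ uniformly.
2. Draw $|U|$ from $\mu$ if $i\in T$, and from $\nu$ if $i\notin T$.
3. Draw $U$ uniformly given its size.

As in Appendix C, the answers on any $t$ block examples have the same law under $\mu$ and $\nu$. Conditioning on $T$ shows that all $G$ priors have the same quiz statistics.

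Under $Q_0^{(i)}$, the block together with $r$ examples of group $i$ has
$$R\le\nu[\beta^j]+\beta^r\le\hat\epsilon q/2+e^{-2L}\le\hat\epsilon q.$$
Thus $|\mathrm{Opt}_{\hat\epsilon}|\le k$.

*The cost.* Let $M=\lfloor(1-\delta)M_*\rfloor$, so that $M/G=O(L/D)=o(1)$. The law of the teacher's sequence does not depend on $i$, and its first $M$ terms touch at most $M$ groups. Hence there is a group $i$ that these terms avoid with probability $1-o(1)$.

Take the prior $Q_0^{(i)}$, and let $S$ be any sequence of at most $M$ examples that avoids group $i$. Let $s_j$ count its terms in group $j$. The hypotheses $h_{\emptyset,T}$ with $i\in T$ have total score
$$(1-q)\,\frac DG\,\mu(0)\;\mathbb E\Big[\beta^{\sum_{j\in T}s_j}\,\Big|\,i\in T\Big].\tag{13}$$

To bound the expectation, mark each term of $S$ independently with probability $\eta$. The expectation is the probability that no group in $T\setminus\{i\}$ contains a marked term. Given any marking with $u$ marked terms, this probability is at least
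$$\Big(1-\frac u{G-D}\Big)^D\ge\exp\Big(-\frac{uD}{G-D-M}\Big).$$
We have $\mathbb Eu\le\eta M$ and $D/(G-D-M)=(1+\delta+o(1))\epsilon$. By Jensen's inequality, the expectation in (13) is at least $e^{-(1-\delta^2)\Psi L-o(L)}$.

Since $D/G=e^{-o(L)}$, the score (13) is at least $e^{-L+\delta^2\Psi L-o(L)}$. The target has score $q=e^{-L+o(L)}$, so the learner selects it with probability $o(1)$. By (12), $\mathrm{Err}(S)>\epsilon$ for large $k$. This holds for every such $S$, and hence for all prefixes of length at most $M$ simultaneously.

**Proof of the second part.** The teacher chooses any prior $\widetilde Q_0$ consistent with its information, together with a set $S_0$ such that $|S_0|\le k$ and $\widetilde R(S_0)\le e^{-L}$. Such a pair exists because the true prior provides one. Lemma 4(b), applied to the measures (7), gives
$$R(S_0)\le e^{-(1-\Psi)L+o(L)}.$$

The teacher then adds $M=\lceil(1+\delta/2)M_*\rceil$ examples, drawn uniformly without replacement from $\mathcal Z\setminus S_0$. The pool is large enough because $M=o(k^2/\epsilon)$. Since $k=o(M_*)$, the resulting set $S$ has at most $(1+\delta)M_*$ elements.

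Call $h$ *bad* if $\mathrm{err}(h)>(1-1/k)\epsilon$. Since $k/n\le\epsilon/k$, a bad hypothesis mislabels at least a fraction $(1-2/k)\epsilon$ of $\mathcal Z\setminus S_0$. By Maclaurin's inequality, the expected product of $M$ nonnegative numbers sampled without replacement is at most the $M$-th power of the population mean. Therefore
$$\mathbb E\,\beta^{m_h(S\setminus S_0)}\le\big(1-\eta(1-2/k)\epsilon\big)^M\le e^{-(1+\delta/2)\Psi L+o(L)}.$$

The total score is always at least $q$. The expected contribution of the bad hypotheses to $\mathrm{Err}(S)$ is thus at most
$$\frac{R(S_0)}q\,e^{-(1+\delta/2)\Psi L+o(L)}\le e^{-\delta\Psi L/2+o(L)}=o(\epsilon/k).$$
By Markov's inequality, this contribution is at most $\epsilon/k$ with probability $1-o(1)$. The other hypotheses contribute at most $(1-1/k)\epsilon$. Hence $\mathrm{Err}(S)\le\epsilon$ with probability $1-o(1)$. ∎
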